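# An $n^{3/2}$ threshold for mixed Markov models of spin glasses with small templates or weak interactions

Claude

*Autonomous unpublished manuscript*

**Mixed Markov models use node-valued random variables, or pointers, to replace a dense dependency graph by a sparse one. We determine, for two classes of models, how far this replacement can go. The target is any Ising model on $n$ spins with all couplings $\pm\beta/\sqrt n$ and bounded operator norm, such as the Sherrington–Kirkpatrick spin glass at any temperature. The spins are the regular variables, and the pointers are summed out. In the first class the pointers form connected groups, or templates, of bounded size, with arbitrary interactions. In the second they have bounded degree and sufficiently weak interactions. In both classes, order $n^{3/2}$ nodes and edges suffice to match every probability up to a factor $1+o(1)$, while $o(n^{3/2})$ forces the total variation distance to 1. Some restriction on the model is necessary, since one such spin glass has an exact representation of size $O(n\log n)$. The saving is paid for in sampling time. If the templates have bounded size and strength, and every probability is matched within a factor $e$, then the Gibbs sampler of a model of size $s$ has relaxation time at least of order $\exp(cn^2/s)$. At high temperature this exponent is attained up to a constant factor for $s$ between orders $n^{3/2}$ and $n^2/\log n$.**

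A Markov field needs an edge for every direct dependence. Mumford (1) proposed letting some variables take nodes as values, so that the edges can move. Fridman (2) proved a Hammersley–Clifford theorem for these mixed models and showed that instantiating pointers does not add edges. He also showed that each step of the Gibbs sampler (3) is cheap. In his two-template example, a fully connected field becomes a sparse mixed model. This raises two questions: how many pointers does a given dense field require, and what happens to the *number* of Gibbs steps?

The following example suggests an answer.

> There are $n$ spins with energy $H(x)=\sum_{i<j}J_{ij}x_ix_j$, where $J_{ij}=\pm\beta/\sqrt n$. Each of $m$ pairs of pointers selects two spins $i,j$ and receives the weight $1+\theta\,\mathrm{sign}(J_{ij})x_ix_j$.

For suitable $\theta$, summing over the pointers gives a weight proportional to $(1+H/m)^m$, which resembles $e^H$. The weights are nonnegative only if $\theta\le1$, and this requires $m$ to be of order at least $n^{3/2}$. But a better design might use hard constraints, cancellations between templates, or tables tailored to $J$. We prove that none of these lowers the exponent.

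The idea in the example is known. It underlies the Poisson auxiliary variables of Fukui and Todo (4) and the minibatch Gibbs samplers of refs. 5 and 6. In particular, Zhang and De Sa (6) show that a batch parameter $\lambda\ge2L$ costs at most a factor $\exp(4L^2/\lambda)$ in spectral gap, where $L$ is the largest local energy. Here $L$ has order $\sqrt n$. Our upper bounds are versions of their construction with a fixed number of pointers.

The lower bounds are our contribution. The closest earlier one we know is that of Zhang, Cooper, and De Sa (7). It bounds the batch size of exact, stateless Metropolis–Hastings algorithms on a worst-case target. Our first bound concerns the existence of a representation, regardless of any algorithm, and tolerates error close to 1. Our second concerns a sampler whose auxiliary state persists and may be designed for the target. Both hold for each individual spin glass. Size lower bounds for a different latent architecture, the restricted Boltzmann machine, appear in ref. 8.

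## Definition

Let $G$ be a graph on $I\cup A$, where $I=\{1,\dots,n\}$. Each *regular node* $i\in I$ carries a spin $x_i=\pm1$. Each *address node* $a\in A$ carries a pointer $z_a\in I\cup\{\mathrm{nil}\}$. A *mixed Markov model* (2) is a distribution
$$Q(x,z)\propto\prod_C V_C(x,z),$$
where $C$ ranges over the cliques of $G$. Each $V_C\ge0$ depends only on the variables in $C$ and on the spins to which its pointers point. We write $q(x)=\sum_zQ(x,z)$.

**Definition 1:** Fix $\beta,K>0$. A *spin glass* is a distribution $p(x)\propto e^{H(x)}$ with $H(x)=\sum_{i<j}J_{ij}x_ix_j$. Here $J$ is symmetric with zero diagonal, $|J_{ij}|=\beta/\sqrt n$ for $i\ne j$, and the operator norm satisfies $\|J\|\le K$.

**Definition 2:** A *template* is a connected component of the subgraph induced by $A$. Its *size* $k_t$ is the number of its nodes plus the number of regular nodes adjacent to it. With $E_I$ the set of edges between regular nodes, the *size of the model* is
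$$s(G)=|E_I|+\sum_tk_t^2 .$$

For templates of bounded size, $s(G)$ is comparable to $|E_I|+|A|$. A clique meets at most one template, so
$$Q(x,z)\propto R(x)\prod_tW_t(z_t,x).\qquad\mathbf{[1]}$$
Here $R$ collects the cliques inside $I$, and $z_t$ is the joint state of template $t$. The function $W_t(z_t,\cdot)$ depends only on a set $S_t(z_t)$ of at most $k_t$ spins. We say that $z_t$ *reads* these spins.

**Definition 3:** The model is *$(k,B)$-bounded* if, for every $t$, we have $k_t\le k$ and $W_t=\pi_t(z_t)w_t(z_t,x)$, where $\pi_t$ is a probability distribution and $1\le w_t\le B$. It is *$\delta$-weak* if
$$Q\propto R(x)\prod_a\pi_a(z_a)\prod_{C\cap A\ne\emptyset}V_C,\qquad 1\le V_C\le1+\delta,$$
where the $\pi_a$ are probability distributions.

The priors $\pi_t$, $\pi_a$ and the factor $R$ are otherwise unrestricted. The constants $c,c'>0$, and those implicit in $\lesssim$ and $O(\cdot)$, depend only on $\beta,K$ and, where these occur, on $k,B$ and a degree bound $\Delta$. Throughout, $n$ is sufficiently large in terms of the same parameters.

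## Sparsity Threshold

**Theorem 1.** *Let $p$ be a spin glass, and let $q$ be the marginal of a mixed model with graph $G$.*

(i) *With no further assumption,*
$$1-\|p-q\|_{TV}\lesssim\frac{s(G)}{n^{3/2}}+\frac{\log n}{n^{1/10}}.$$

(ii) *For every $\Delta$ there is $\delta>0$ with the following property. If the address nodes have degree at most $\Delta$ and the model is $\delta$-weak, then the same bound holds with $|E_I|+|A|$ in place of $s(G)$.*

Part (i) permits zeros and arbitrarily strong interactions. Part (ii) permits arbitrarily large templates; for instance, all the pointers may lie on one expander. The exponent is sharp in both parts.

**Theorem 2.** *Let $p$ be a spin glass and $m\ge3\beta n^{3/2}$. There is a positive, $(6,2)$-bounded mixed model whose graph consists of $m$ disjoint cliques of six address nodes and $n$ isolated regular nodes, such that*
$$\max_x\left|\log\frac{q(x)}{p(x)}\right|\le\frac{K^4n^4}{8m^3}=O(n^{-1/2}).$$
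*For each $\delta>0$, the model is $\delta$-weak once $m/n^{3/2}$ exceeds a constant depending on $\beta$ and $\delta$.*

Theorem 1 comes from comparing local characteristics. Under $p$, the local characteristic of a spin is determined by a linear form with $n-1$ small coefficients. Under $q$, it may depend on every other spin, because the pointers have been summed out. Nevertheless, the total influence of the other spins on it is on average $O(s(G)/n)$, once each influence is truncated at 1. A function of total influence $o(\sqrt n)$ cannot track such a linear form. For the uniform measure this is a familiar fact about majority functions (9). We need it under $p$, at all temperatures, and without bounds on the interactions of $Q$.

## Probabilistic Inference

The Gibbs sampler resamples one variable at a time, spin or pointer, from its local characteristic. For the random visiting scheme, its relaxation time in sweeps is
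$$t_{\rm rel}=\sup_f\frac{\mathrm{Var}_Qf}{\mathcal D(f)},\qquad \mathcal D(f)=\sum_{v\in I\cup A}\mathbb E_Q\,\mathrm{Var}(f\mid\text{all variables except }v).$$

**Theorem 3.** *Let $p$ be a spin glass.*

(i) *Suppose a $(k,B)$-bounded mixed model satisfies $|\log(q/p)|\le1$ everywhere. Then there is a spin that, in equilibrium, changes when updated with probability $O(e^{-cn^2/s(G)})$. Consequently,*
$$t_{\rm rel}\gtrsim e^{cn^2/s(G)}.$$

(ii) *If $K<1/2$, the model of Theorem 2 has $t_{\rm rel}\lesssim n\,e^{c'n^2/m}$.*

Suppose $K<1/2$ and $108\beta n^{3/2}\le s\le n^2/\log n$. Among $(6,2)$-bounded models of size at most $s$ with this accuracy, the best relaxation time is therefore
$$\exp\big(\Theta(n^2/s)\big).$$
At the sparsity threshold it is $\exp(\Theta(\sqrt n))$, although the ordinary Gibbs sampler for $p$ relaxes in $O(1)$ sweeps (10). For any fixed $k$ and $B$, polynomial relaxation requires size at least of order $n^2/\log n$, which is almost the size of the complete graph.

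The first assertion of (i) does not involve the visiting scheme. It remains valid if all the pointers are resampled jointly between spin updates.

## Examples

Choose the signs of $J$ independently and uniformly. This is the Sherrington–Kirkpatrick model (11) with binary disorder. For every $K>2\beta$, we have $\|J\|\le K$ with probability tending to 1 (12). So Theorems 1, 2, and 3(i) apply at every temperature, and Theorem 3(ii) applies for $\beta<1/4$.

The next example shows that Theorem 1 cannot extend to all sparse graphs. Let $n$ be a power of 2. Take the signs of $J$ from the off-diagonal entries of the symmetric Sylvester–Hadamard matrix $\mathsf H$, so that $\|J\|\le2\beta$. The fast Walsh–Hadamard transform computes $y=\mathsf Hx$ in $\log_2n$ layers of $n$ values. Each value is the sum or difference of two values in the preceding layer.

Each value has at most $n+1$ possibilities, so it can be stored as the state of one pointer. Enforce each addition or subtraction by a 0–1 function on a triangle. Then join $x_i$ to $y_i$ by an edge of weight $\exp(\beta x_iy_i/(2\sqrt n))$. The resulting model has $q=p$ exactly, maximum degree at most 5, and only $n\log_2n$ pointers. It escapes Theorem 1 by using large templates and strong interactions together.

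## Conclusion

With small templates, or with bounded degree and weak interactions, pointers reduce the size of a dense spin glass from order $n^2$ to order $n^{3/2}$ and no further (Theorems 1 and 2). For bounded templates that match all probabilities within a constant factor, Gibbs sampling then slows down exponentially in the factor saved (Theorem 3).

We have assumed that all regular variables are visible. We also do not know whether, for random signs, large templates with strong interactions can beat $n^{3/2}$. A lower bound in that generality would have to use more about $J$ than Definition 1, as the Hadamard example shows.

## Appendix: Proofs of Theorems

Write $x^i$, $x^{ij}$, and $x^U$ for $x$ with the indicated spins flipped. Let $\partial_jf$ be half the difference between the values of $f$ at $x_j=1$ and $x_j=-1$. We use the product rule
$$\partial_j(fg)=\bar f\,\partial_jg+\bar g\,\partial_jf,$$
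where a bar denotes the uniform average over $x_j$. Unless marked otherwise, $\mathbb E$ and $\mathbb P$ refer to $p$. Set
$$h_i=\partial_iH=\sum_jJ_{ij}x_j,\qquad b_i=\partial_i\log q,\qquad \xi_i=x_i-\tanh h_i,\qquad u_i=\mathrm{sech}^2h_i .$$
Conditioning on all spins except $x_j$ gives
$$\mathbb E[\xi_jf]=\mathbb E[u_j\,\partial_jf].\qquad\mathbf{[2]}$$
Call $i$ *soft* at $x$ if $|h_i(x)|\le2K$; then $u_i\ge\mathrm{sech}^2(2K)$. Since $\sum_ih_i^2\le K^2n$, every configuration has at least $3n/4$ soft sites.

For a positive function $f$ and $i\ne j$, define
$$D_{ij}f=\left|\log\frac{f(x)f(x^{ij})}{f(x^i)f(x^j)}\right|,\qquad M(f)=\sum_{i\ne j}\sum_x\omega_{ij}(x)\min(1,D_{ij}f(x)).$$
Here $\omega_{ij}(x)$ is the minimum of $p$ on the square $\{x,x^i,x^j,x^{ij}\}$. Note that
$$M(fg)\le M(f)+M(g),\qquad M(R)\le2|E_I|,\qquad |\partial_jb_i|=\tfrac14D_{ij}q .$$

**Lemma 1.** *Every positive distribution $q$ on the spins satisfies*
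$$1-\|p-q\|_{TV}\lesssim M(q)\,n^{-3/2}+n^{-1/10}\log n .$$

*Proof:* We may assume $M=M(q)\le n^{3/2}$. Put
$$F=\log(p/q),\qquad\gamma_i=\partial_iF=h_i-b_i,\qquad\kappa_{ij}=\min(1,D_{ij}q).$$
Let $\eta=n^{-1/10}$, so that $2\beta/\sqrt n\le\eta\le1/2$. Let $\phi_r$ denote truncation to $[-r,r]$.

We have $p(x^i)/p(x)\ge e^{-2|h_i|}\ge u_i/4$, and likewise $p(x^{ij})/p(x)\gtrsim u_iu_j$. Hence
$$\sum_{i\ne j}\mathbb E[u_iu_j\kappa_{ij}]\lesssim M.\qquad\mathbf{[3]}$$
Also $|\partial_ju_i|\le|J_{ij}|$, and flipping one spin changes $u_i$ by a bounded factor.

*Step 1: a second moment.* Let $Y_i=\sum_jJ_{ij}\xi_j$. We estimate it in the manner of Chatterjee (13). For $j\ne l$, Eq. **2** gives
$$\mathbb E[\xi_j\xi_l]=-\mathbb E[u_j\,\partial_j\tanh h_l]=-J_{jl}\,\mathbb E[u_ju_l]+O(1/n).$$
In $\mathbb EY_i^2$, the main terms form a quadratic form of $J$ at the vector $(J_{ij}u_j)_j$, so they contribute at most $K\beta^2$. The error terms contribute $O(1)$, and the diagonal contributes at most $\beta^2$. Thus $\mathbb EY_i^2\lesssim1$.

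*Step 2: most local characteristics are wrong.* For $j\ne i$, we claim that
$$J_{ij}\,\partial_j\phi_{2\eta}(\gamma_i)\ge J_{ij}^2\,\mathbf 1\{|\gamma_i|\le\eta\}-|J_{ij}|\kappa_{ij}.\qquad\mathbf{[4]}$$
To see this, first hold $b_i$ at its value at $x$ while $x_j$ varies. The left side is then nonnegative by monotonicity. If $|\gamma_i(x)|\le\eta$, it equals $J_{ij}^2$, because $h_i$ moves by at most $\eta$. Restoring the true value $b_i(x^j)$ changes the derivative by at most $\min(|\partial_jb_i|,2\eta)\le\kappa_{ij}$. This proves the claim.

Now apply Eq. **2** to $f=u_i\phi_{2\eta}(\gamma_i)$. Since $|f|\le2\eta$, Step 1 gives
$$\sum_jJ_{ij}\,\mathbb E[u_j\partial_jf]=\mathbb E[Y_if]\lesssim\eta .$$
In the product rule, the terms containing $\partial_ju_i$ total at most $2\eta\beta^2$ in absolute value. Apply Eq. **4** to the remaining terms. The soft sites give $\sum_jJ_{ij}^2u_j\gtrsim1$ at every $x$. Summing over $i$ and using Eq. **3**, we obtain
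$$\sum_i\mathbb E\big[u_i\mathbf 1\{|\gamma_i|\le\eta\}\big]\lesssim\eta n+M/\sqrt n .$$
Let $\mathcal E$ be the event that at least $n/2$ sites are soft and have $|\gamma_i|>\eta$. Outside $\mathcal E$, at least $n/4$ soft sites have $|\gamma_i|\le\eta$. Therefore
$$\mathbb P(\mathcal E^c)\lesssim\eta+Mn^{-3/2}.\qquad\mathbf{[5]}$$

*Step 3: the likelihood ratio is rarely moderate.* Let $g_i=u_i\phi_\eta(\gamma_i)/\eta$ and $Y=\sum_ig_i\xi_i$. The function $g_i$ is bounded by 1 and does not depend on $x_i$. For $i\ne j$, Eq. **2** and the product rule give
$$|\mathbb E[g_i\xi_i\,g_j\xi_j]|=|\mathbb E[u_ig_i\,\partial_i(g_j\xi_j)]|\lesssim\eta^{-1}\big(|J_{ij}|+\mathbb E[u_iu_j\kappa_{ij}]\big).$$
By Eq. **3**, $\mathbb EY^2\lesssim n^{3/2}/\eta$.

Put $\Lambda=\log n$. Another use of Eq. **2** gives
$$\mathbb E[Y\phi_{\Lambda+1}(F)]=\sum_i\mathbb E[u_ig_i\,\partial_i\phi_{\Lambda+1}(F)].$$
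Every integrand on the right is nonnegative, since $g_i$ and the derivative both have the sign of $\gamma_i$. If $|F(x)|\le\Lambda$, the derivative has absolute value at least $\min(|\gamma_i|,1/2)$. So on $\mathcal E\cap\{|F|\le\Lambda\}$ the integrands sum to at least $c\eta n$. By Cauchy–Schwarz,
$$\mathbb P(\mathcal E\cap\{|F|\le\Lambda\})\lesssim\frac{\Lambda\,n^{3/4}\eta^{-1/2}}{\eta n}=n^{-1/10}\log n.\qquad\mathbf{[6]}$$
Finally,
$$1-\|p-q\|_{TV}=\sum_x\min(p,q)\le\mathbb P(|F|\le\Lambda)+2e^{-\Lambda}.$$
Eqs. **5** and **6** complete the proof. □

The next lemma concerns nonnegative sums of functions of few variables, called conical juntas in ref. 14.

**Lemma 2.** *Suppose $L(x)=\sum_zW(z,x)$ is positive, where each $W(z,\cdot)$ is nonnegative and reads at most $k$ spins. Then $M(L)\le136k^2$.*

*Proof:* Let $r_i(x)$ be the fraction of $L(x)$ contributed by terms that read $i$. Let $r_{ij}(x)$ be the fraction contributed by terms that read both $i$ and $j$. Then $\sum_ir_i\le k$ and $\sum_{i\ne j}r_{ij}\le k^2$. We claim that on each square,
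$$\min(1,D_{ij}L)\le\sum_{\text{corners }y}\big[2r_{ij}(y)+16\,r_j(y)r_i(y^i)+16\,r_i(y)r_j(y^j)\big].\qquad\mathbf{[7]}$$

This is immediate if $r_{ij}\ge1/2$ at some corner. Otherwise, delete the terms that read both sites, and call the result $L'$. At each corner, $L\le2L'$ and $0\le\log(L/L')\le2r_{ij}$.

On the square, $L'$ is a function of $x_i$ plus a function of $x_j$. Its values are therefore $a$, $a+b$, $a+d$, and $a+b+d$, with $a>0$ and $b,d\ge0$. Here $b$ is the increment due to $x_i$, and $d$ is the increment due to $x_j$. By symmetry, assume $b\ge d$.

Let $y$ be the corner with value $a+d$, so that $y^i$ has value $a+b+d$. Since all terms are nonnegative,
$$d\le2r_j(y)(a+d),\qquad b\le2r_i(y^i)(a+b+d)\le4r_i(y^i)(a+b).$$
It follows that
$$\min(1,D_{ij}L')\le2\big(1-e^{-D_{ij}L'}\big)=\frac{2bd}{(a+b)(a+d)}\le16\,r_j(y)r_i(y^i).$$
This proves Eq. **7**.

Now sum Eq. **7** with weights $\omega_{ij}$. Each square is counted four times, and $\omega_{ij}(y)$ is at most each of $p(y)$, $p(y^i)$, and $p(y^j)$. Hence
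$$M(L)\le8k^2+128\sum_y\sum_ip(y^i)\,r_i(y^i)\sum_jr_j(y)\le136k^2.\qquad\square$$

**Proof of Theorem 1:** (i) We may assume the model is positive: add $\varepsilon$ to every $V_C$ and let $\varepsilon\to0$ at the end. By Eq. **1**, $q\propto R\prod_tL_t$, where $L_t=\sum_{z_t}W_t$. Lemma 2 gives $M(q)\le136\,s(G)$, and Lemma 1 applies.

(ii) As in (i), we may assume $R>0$. Write $V_C=1+U_C$ for the cliques that meet $A$. Then $q\propto RZ$, where
$$Z(x)=\mathbb E_{z\sim\otimes_a\pi_a}\prod_C(1+U_C).$$
By Lemma 1, it suffices to prove $M(Z)\lesssim|A|$.

Define the norm
$$N(f)=\|f\|_\infty+\sum_i\|\partial_if\|_\infty+\sum_{i<j}\|\partial_i\partial_jf\|_\infty .$$
It is submultiplicative by the product rule, and $M(Z)\le8N(\log Z)$. For fixed $z$, the function $U_C$ depends on at most $\Delta+1$ spins. Thus $N(U_C(\cdot,z))\le\varepsilon$, where $\varepsilon=2^{\Delta+1}\delta$.

A *polymer* is a nonempty set $\mathcal P$ of cliques that is connected through shared address nodes. Two polymers are *compatible* if they share no address node. Give $\mathcal P$ the weight
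$$\zeta_{\mathcal P}(x)=\mathbb E_z\prod_{C\in\mathcal P}U_C,\qquad\text{so that}\qquad N(\zeta_{\mathcal P})\le\varepsilon^{|\mathcal P|}.$$
By independence of the pointers under $\otimes_a\pi_a$, the function $Z$ is the sum, over pairwise compatible families of polymers, of the products of their weights.

We use the Kotecký–Preiss criterion (ref. 15; ref. 16, Theorem 5.4). Suppose that nonnegative numbers $\rho_{\mathcal P}$ satisfy
$$\sum_{\mathcal P'\text{ incompatible with }\mathcal P}\rho_{\mathcal P'}e^{|\mathcal P'|}\le|\mathcal P|\quad\text{for every }\mathcal P .$$
Then $\log Z$ equals its power series in the weights whenever $|\zeta_{\mathcal P}|\le\rho_{\mathcal P}$. Moreover, this series, with absolute coefficients and evaluated at $\rho$, is at most $\sum_{\mathcal P}\rho_{\mathcal P}e^{|\mathcal P|}$.

Each clique shares an address node with at most $d=(\Delta+1)2^\Delta$ cliques. So it belongs to at most $(ed)^\ell$ polymers of size $\ell$. The criterion therefore holds with $\rho_{\mathcal P}=\varepsilon^{|\mathcal P|}$ as soon as $d\sum_{\ell\ge1}(e^2d\varepsilon)^\ell\le1$. This is true for small $\delta$. At most $2^\Delta|A|$ cliques meet $A$, so submultiplicativity gives
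$$N(\log Z)\le\sum_{\mathcal P}(e\varepsilon)^{|\mathcal P|}\le2^\Delta|A|.\qquad\square$$

**Proof of Theorem 2:** Give every pointer the uniform prior on $I\cup\{\mathrm{nil}\}$. Divide the six pointers of a template into three pairs. If pair $l$ points to distinct sites $i,j$, set $y_l=\mathrm{sign}(J_{ij})x_ix_j$. Otherwise set $y_l=0$. Give the template the weight
$$1+\theta y_1+\frac{\theta^2}{2}y_1y_2+\frac{\theta^3}{6}y_1y_2y_3,\qquad\theta=\frac{\beta(n+1)^2}{2m\sqrt n}\le\frac14 .$$
This weight lies between $2-e^\theta$ and $e^\theta$. After rescaling, the model is therefore $(6,2)$-bounded and $O(\theta)$-weak.

Under the prior, the $y_l$ are independent, and $\theta y_l$ has mean $v=H/m$. Averaging over the six pointers gives
$$L=1+v+v^2/2+v^3/6 .$$
Since $|v|\le1/4$, we have $|\log L-v|\le v^4$. Also $|H|\le Kn/2$, so
$$|m\log L-H|\le\frac{K^4n^4}{16m^3}.$$
Normalizing $L^m$ and $e^H$ at most doubles this error. □

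**Proof of Theorem 3(i):** Put $s=s(G)$ and $\lambda=2s/n$. We may assume $\lambda\le n/(80k)$, since otherwise $n^2/s$ is bounded and the claims are trivial. By averaging, there is a site $i$ with
$$\#\{j:ij\in E_I\}+\sum_t\pi_t(z\text{ reads }i)\le\lambda .$$
Fix this site. For a state $z$ of template $t$, let $\rho_z=\partial_i\log w_t(z,\cdot)$. This function has absolute value at most $\frac12\log B$, and it vanishes unless $z$ reads $i$.

Let $\alpha=(t,z,z')$ range over the triples for which $S_\alpha=S_t(z)\cup S_t(z')$ contains $i$. Set
$$\pi_\alpha=\pi_t(z)\pi_t(z'),\qquad f_\alpha=(\rho_z-\rho_{z'})^2,\qquad\Gamma=\sum_\alpha\pi_\alpha f_\alpha .$$
Then $\sum_\alpha\pi_\alpha\le2\lambda$. Each $f_\alpha$ depends only on the spins in $S_\alpha\setminus\{i\}$.

*Step 1: $\Gamma$ controls the flip probability.* Let $\mu_t^\pm$ be the conditional law of $z_t$ given the spins, with $x_i=\pm1$. Put $\chi_t=\sum_z\sqrt{\mu_t^+(z)\mu_t^-(z)}$, and let $\mu_t=\sqrt{\mu_t^+\mu_t^-}/\chi_t$. Then $\pi_t/B\le\mu_t\le B\pi_t$, and
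$$\chi_t^{-2}=\mathbb E_{\mu_t}[e^{\rho_z}]\,\mathbb E_{\mu_t}[e^{-\rho_z}]=\mathbb E_{\mu_t\otimes\mu_t}\cosh(\rho_z-\rho_{z'}).\qquad\mathbf{[8]}$$
Using $\cosh y\ge1+y^2/2$ and $f_\alpha\le(\log B)^2$, we get $\prod_t\chi_t\le e^{-c_0\Gamma}$ with $c_0=1/(8B^2)$.

The equilibrium probability that an update changes $x_i$ is
$$\sum_{x,z}\frac{Q(x,z)Q(x^i,z)}{Q(x,z)+Q(x^i,z)}\le\frac12\sum_x\sqrt{q(x)q(x^i)}\prod_t\chi_t\lesssim\mathbb E\,e^{-c_0\Gamma}.$$
Write $\mathbb E\,e^{-c_0\Gamma}=e^{-\tau}$. We must show that $\tau\gtrsim n/\lambda$.

*Step 2: a large subcube on which $\Gamma$ is small.* Let $\nu=p\,e^{\tau-c_0\Gamma}$, a probability distribution. Its relative entropy with respect to $p$ is nonnegative, so $\mathbb E_\nu\Gamma\le\tau/c_0$.

Put $\lambda_j=\sum_{\alpha:\,j\in S_\alpha}\pi_\alpha$. Call $j$ *light* if $j\ne i$, $ij\notin E_I$, and $\lambda_j\le1/4$. Since $\sum_j\lambda_j\le4k\lambda$, at most $1+\lambda+16k\lambda\le n/4$ sites are not light.

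Let $T(x)$ be the set of light sites that are soft at $x$, so that $|T(x)|\ge n/2$. Let $\Omega(x)$ be the subcube obtained from $x$ by varying the spins in $T(x)$. Define $f_\alpha^*(x)=\max_{\Omega(x)}f_\alpha$. Then
$$f^*_\alpha(x)\le\sum_{U\subseteq S_\alpha}\mathbf 1\{U\subseteq T(x)\}\,f_\alpha(x^U).$$
Flipping a set $U\subseteq T(x)$ of at most $2k$ sites changes $H$ by $O(1)$, because these sites are soft. It changes $\Gamma$ by $O(1)$, because they are light. Hence $\nu(x)\lesssim\nu(x^U)$, and so $\mathbb E_\nu f^*_\alpha\lesssim\mathbb E_\nu f_\alpha$.

We can therefore fix a configuration, with its associated $T$, $\Omega$, and $f^*_\alpha$, for which
$$\sum_\alpha\pi_\alpha f^*_\alpha\lesssim\tau.\qquad\mathbf{[9]}$$

*Step 3: the field $b_i$ varies little on $\Omega$.* Let $L_t=\sum_z\pi_t(z)w_t(z,\cdot)$, which lies in $[1,B]$. We claim that for every light $j$ and every configuration $y$,
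$$D_{ij}L_t(y)\lesssim\sum_{\alpha=(t,z,z'):\ j\in S_\alpha}\pi_\alpha\Big(\sqrt{f_\alpha(y)}+\sqrt{f_\alpha(y^j)}\Big).\qquad\mathbf{[10]}$$

Fix the spins other than $i$ and $j$. Write $\rho_z^\pm$ for $\rho_z$ at $x_j=\pm1$, and write $v_z^\pm$ for $w_t(z,\cdot)$ at $x_i=-1$, $x_j=\pm1$. Since $L_t\ge1$, the quantity $D_{ij}L_t$ is at most the absolute difference of the two diagonal products of $L_t$ on the square. That difference is
$$\sum_{z,z'}\pi_t(z)\pi_t(z')\,v_z^+v_{z'}^-\big(e^{2\rho_z^+}-e^{2\rho_{z'}^-}\big).$$
Terms in which neither state reads $i$ vanish. Terms in which neither state reads $j$ cancel on exchanging $z$ and $z'$. Each remaining term is $O(\pi_\alpha|\rho_z^+-\rho_{z'}^-|)$.

Call a state *blind* if it does not read both $i$ and $j$. A blind state has $\rho^+=\rho^-$. So if $z$ or $z'$ is blind, then $|\rho_z^+-\rho_{z'}^-|$ equals $\sqrt{f_\alpha}$ at $y$ or at $y^j$. If neither is blind, then for every blind $z''$,
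$$|\rho_z^+-\rho_{z'}^-|\le|\rho_z^+-\rho_{z''}^+|+|\rho_{z''}^--\rho_{z'}^-|.$$
Average this inequality over blind $z''$, whose total $\pi_t$-mass is at least $1-\lambda_j\ge3/4$. The triples $(t,z,z'')$ and $(t,z'',z')$ both occur on the right of Eq. **10**, so the claim follows.

For light $j$ we also have $D_{ij}R=0$. Sum Eq. **10** over $t$ and $j\in T$, and then use Cauchy–Schwarz and Eq. **9**. This gives
$$\max_\Omega b_i-\min_\Omega b_i\le2\sum_{j\in T}\max_\Omega|\partial_jb_i|\lesssim\sum_\alpha\pi_\alpha\sqrt{f^*_\alpha}\lesssim\sqrt{\lambda\tau}.$$
On the other hand, $h_i$ varies on $\Omega$ by $2\beta|T|/\sqrt n\ge\beta\sqrt n$. The accuracy assumption gives $|h_i-b_i|\le1$ everywhere. Hence $\lambda\tau\gtrsim n$, as required.

For the relaxation time, take $f=x_i$. Then $\mathcal D(f)$ is twice the flip probability. Also $\mathrm{Var}_Qf\gtrsim1$, because $p$ is invariant under $x\mapsto-x$ and $q\ge p/e$. □

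**Proof of Theorem 3(ii):** We use Theorem 1 of Eldan, Koehler, and Zeitouni (10). It states that an Ising measure with interaction matrix $0\preceq J'\prec\mathrm{Id}$ satisfies
$$(1-\|J'\|)\,\mathrm{Var}\,g\le\sum_i\mathbb E\,\mathrm{Var}(g\mid x_j,\ j\ne i).$$
The matrix $J'=J+K\,\mathrm{Id}$ defines the same measure $p$, and $\|J'\|\le2K<1$. Since $q/p$ is bounded above and below,
$$\mathrm{Var}_q\,g\lesssim\sum_i\sum_x\min(q(x),q(x^i))\,(g(x)-g(x^i))^2.\qquad\mathbf{[11]}$$

In the model of Theorem 2, $|\rho_z|\lesssim\theta$, and a template reads any given site with prior probability at most $6/n$. By Eq. **8**, $\chi_t^{-2}\le1+O(\theta^2/n)$. Let $Q_x$ be the conditional law of all the pointers given $x$. By Cauchy–Schwarz,
$$\sum_z\min(Q_x(z),Q_{x^i}(z))\ge\frac12\prod_t\chi_t^2\ge\varepsilon,\qquad\text{where }\varepsilon=\tfrac12e^{-c'n^2/m}.$$

Given $f$, let $g(x)$ and $V(x)$ be its mean and variance under $Q_x$. Under $Q_x$ the templates are independent, and each has density between $1/2$ and $2$ with respect to a product measure. The Efron–Stein inequality, applied within and across templates, therefore gives $\mathbb E_qV\lesssim\mathcal D(f)$.

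Now write $g(x)-g(x^i)$ as a sum of three differences, passing through $f(x,z)$ and $f(x^i,z)$. Squaring and summing against $\min(Q_x,Q_{x^i})$ gives
$$\frac\varepsilon3\,(g(x)-g(x^i))^2\le V(x)+V(x^i)+\sum_z\min(Q_x,Q_{x^i})\,\big(f(x,z)-f(x^i,z)\big)^2 .$$
Substitute this in Eq. **11**. The last term contributes $O(\mathcal D(f)/\varepsilon)$, because
$$\min(q(x),q(x^i))\min(Q_x(z),Q_{x^i}(z))\le\frac{2\,Q(x,z)Q(x^i,z)}{Q(x,z)+Q(x^i,z)} .$$
The first two terms contribute $O(n\,\mathbb E_qV/\varepsilon)$. Thus
$$\mathrm{Var}_Qf=\mathbb E_qV+\mathrm{Var}_q\,g\lesssim\frac n\varepsilon\,\mathcal D(f).\qquad\square$$

---

1. Mumford, D. (1996) in *ICIAM 95*, eds. Kirchgässner, K., Mahrenholtz, O. & Mennicken, R. (Akademie Verlag, Berlin), pp. 233–256.
2. Fridman, A. (2003) Mixed Markov models. *Proc. Natl. Acad. Sci. USA* **100**, doi:10.1073/pnas.0731829100.
3. Geman, S. & Geman, D. (1984) *IEEE Trans. Pattern Anal. Machine Intell.* **6**, 721–741.
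4. Fukui, K. & Todo, S. (2009) *J. Comput. Phys.* **228**, 2629–2642.
5. De Sa, C., Chen, V. & Wong, W. (2018) Minibatch Gibbs sampling on large graphical models. arXiv:1806.06086.
6. Zhang, R. & De Sa, C. (2019) Poisson-minibatching for Gibbs sampling with convergence rate guarantees. *Adv. Neural Inf. Process. Syst.* **32**; arXiv:1911.09771.
7. Zhang, R., Cooper, A. F. & De Sa, C. (2020) Asymptotically optimal exact minibatch Metropolis–Hastings. *Adv. Neural Inf. Process. Syst.* **33**; arXiv:2006.11677.
8. Martens, J., Chattopadhyay, A., Pitassi, T. & Zemel, R. (2013) On the representational efficiency of restricted Boltzmann machines. *Adv. Neural Inf. Process. Syst.* **26**.
9. O'Donnell, R. (2014) *Analysis of Boolean Functions* (Cambridge Univ. Press, New York).
10. Eldan, R., Koehler, F. & Zeitouni, O. (2022) *Probab. Theory Relat. Fields* **182**, 1035–1051; arXiv:2007.08200.
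11. Sherrington, D. & Kirkpatrick, S. (1975) *Phys. Rev. Lett.* **35**, 1792–1796.
12. Füredi, Z. & Komlós, J. (1981) *Combinatorica* **1**, 233–241.
13. Chatterjee, S. (2007) *Ann. Stat.* **35**, 1931–1946.
14. Göös, M., Lovett, S., Meka, R., Watson, T. & Zuckerman, D. (2016) *SIAM J. Comput.* **45**, 1835–1869.
15. Kotecký, R. & Preiss, D. (1986) *Commun. Math. Phys.* **103**, 491–498.
16. Friedli, S. & Velenik, Y. (2017) *Statistical Mechanics of Lattice Systems* (Cambridge Univ. Press, Cambridge, U.K.).
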